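# UNIFORM CONVERGENCE OF RUNGE-KUTTA APPROXIMATIONS WITH CONSTRAINED SPLINE CONTROLS ON ARBITRARY MESHES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper considers optimal control problems discretized by a Runge-Kutta method, with controls that are splines of order $r$ whose B-spline coefficients are confined to a box. It asks which methods give uniformly convergent controls on all meshes, however strongly graded. Suppose that the method has positive weights, at least $r$ distinct abscissae, and a quadrature rule of order at least $2r-2$. We prove that all principal submatrices of the row-normalized B-spline Gram matrix formed with this rule have inverses that are bounded in the maximum norm, independently of the mesh. This extends Shadrin's theorem on the spline projector to quadrature inner products and to arbitrary subsets of the B-splines. It yields first order uniform convergence to a Lipschitz continuous, coercive local solution of a smooth free-endpoint problem, provided that the control Hessian of the Hamiltonian is diagonal, as it is for a single input.

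It is also shown that the order $2r-2$ cannot be lowered. For every $r\ge3$, uniform convergence fails for some method of order $2r-3$ with $r$ abscissae and positive weights. For quadratic splines, Ralston's third order method is an example.

**Key words.** optimal control, Runge-Kutta integration, B-splines, control constraints, nonuniform meshes, total positivity

**AMS subject classifications.** 49M25, 41A15, 65D07, 65L06

## 1. INTRODUCTION.

A convenient way of enforcing bounds on a spline control is to impose them on its B-spline coefficients. Schwartz and Polak [17, Appendix A2] combined this device with Runge-Kutta (RK) integration and studied the consistency of the resulting approximations, in the $L_2$ norm and on uniform meshes. In computation, meshes are refined locally, and one wants the control to be accurate at every time. This raises the question of whether these approximations converge in the maximum norm on arbitrary meshes, and whether the answer depends on the RK method.

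The maximum norm estimates of Hager [11] and of Dontchev, Hager and Veliov [8] concern controls that are independent from step to step, so that the control can be recovered locally from the state and the adjoint. Spline coefficients are coupled along the whole interval by a Gram matrix. In the scheme of [17] this coupling has two special features. The matrix that appears in the second derivative of the discrete cost is formed with the quadrature rule of the RK method. Also, the active bounds remove an unknown set of its rows and columns.

On quasi-uniform meshes neither feature causes difficulty, because inverses of well-conditioned band matrices decay exponentially [6]. On arbitrary meshes, the case of exact integration without constraints is already de Boor's conjecture [1] that the $L_2$ spline projector is bounded in $L_\infty$. It was proved by Shadrin [18], and a shorter proof was given by von Golitschek [10]. Keryan and Passenbrunner [14] extended it to continuous weights and Chebyshevian splines by a perturbation argument, which requires the normalized Gram matrix to approach the classical one as the mesh is refined. A fixed inexact quadrature rule does not have this property. Lebair and Shen [15] used Shadrin's theorem to obtain a uniform Lipschitz property for splines with a sign constraint on the jumps of the highest derivative. There an active constraint removes a knot and leaves a spline space. An active bound on a coefficient removes a B-spline, and what remains is in general not a spline space.

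In this paper we obtain a mesh-independent bound that allows for both features. It holds for splines of order $r$, for every subset of the B-splines, and for every positive rule of order at least $2r-2$ with at least $r$ abscissae (Theorem 4.5). Consequently, least squares fitting with bounded coefficients is uniformly Lipschitz in the maximum norm (Corollary 4.6). Uniform convergence follows for coercive free-endpoint problems with box constraints and a diagonal control Hessian (Theorem 5.2). The order $2r-2$ is the least for which this is true of all such rules (Theorem 6.2). For example, with quadratic splines, Kutta's third order method and the classical fourth order method converge on all meshes. Ralston's third order method does not, although it meets the conditions placed on the method in [17].

The proof does not use Shadrin's theorem, but it borrows from earlier work. The reduction to a bounded test spline with alternating moments is due to de Boor [3]. When no B-spline is removed, our test spline is Shadrin's up to normalization, and the quadratic invariant used to bound its moments from below is also his. We bound the test spline from above by an integral formula, of a type that goes back to de Bruijn [5]. A fixed point argument makes it avoid the removed B-splines, and a separate argument deals with the quadrature.

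The paper is organized as follows. Section 2 states the optimal control problem, and Section 3 constructs the approximating problems. Section 4 proves the bound for the Gram matrices. Section 5 proves uniform convergence. Section 6 gives the counterexamples.

## 2. PROBLEM DEFINITION

We consider the system

$$\dot x(t)=h(x(t),u(t)),\quad t\in[0,1],\qquad x(0)=\xi, \tag{2.1}$$

with $x(t)\in\mathbb R^{n_x}$ and $u(t)\in\mathbb R^m$, and denote its solution by $x^u$. Let $U\subset\mathbb R^m$ be a product of compact intervals. The problem is

$$\mathbf{CP}\qquad \min\{f(u)\mid u\in L_\infty^m[0,1],\ u(t)\in U\},\qquad f(u)\triangleq\zeta(x^u(1)). \tag{2.2}$$

Let $H(x,u,p)\triangleq p^Th(x,u)$. Given a control $u^*$ with trajectory $x^*$ on $[0,1]$, let $p^*$ solve $\dot p=-H_x(x^*,u^*,p)^T$, $p(1)=\nabla\zeta(x^*(1))$. A derivative of $h$ or $H$ with the single argument $t$ is evaluated at $(x^*(t),u^*(t),p^*(t))$, and $R(t)\triangleq H_{uu}(t)$. If $y^v$ solves $\dot y=h_x(t)y+h_u(t)v$, $y(0)=0$, then

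$$D^2f(u^*)(v,z)=\int_0^1v^TRz\,dt+\mathcal C(v,z), \tag{2.3a}$$

$$\mathcal C(v,z)\triangleq\int_0^1\big[(y^v)^TH_{xx}y^z+(y^v)^TH_{xu}z+(y^z)^TH_{xu}v\big]dt+y^v(1)^T\zeta_{xx}(x^*(1))y^z(1). \tag{2.3b}$$

**Assumption 2.1.**

*(a)* The functions $h$ and $\zeta$ are three times continuously differentiable.

*(b)* The control $u^*$ is Lipschitz continuous, takes values in $U$, and satisfies $H_u(t)(v-u^*(t))\ge0$ for all $v\in U$ and $t\in[0,1]$.

*(c)* There is a $\gamma>0$ such that $D^2f(u^*)(v,v)\ge\gamma\|v\|_2^2$ for all $v\in L_\infty^m[0,1]$.

*(d)* The matrix $R(t)$ is diagonal for every $t$. □

Part *(c)* is the coercivity condition of [7,8]. Shrinking the support of $v$ to a point shows that it implies $R(t)\ge\gamma I$. Part *(d)* holds when $m=1$, and for control-affine systems whose running cost is separable in the inputs.

## 3. APPROXIMATING PROBLEMS

**Spline Controls.** Fix $r\ge2$. A mesh $\mathbf t$ is any sequence $0=t_0<\dots<t_N=1$. We set $\Delta_k\triangleq t_{k+1}-t_k$ and $\Delta\triangleq\max_k\Delta_k$. Let $n\triangleq N+r-1$, and let $\tau_1\le\dots\le\tau_{n+r}$ consist of the mesh points, with $0$ and $1$ each repeated $r$ times. (In [17] the knots are instead continued uniformly outside $[0,1]$.)

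Let $B_i$, $1\le i\le n$, be the B-spline of order $r$ with knots $\tau_i,\dots,\tau_{i+r}$, normalized so that $\sum_iB_i=1$. Let

$$\delta_i\triangleq\int_0^1B_i\,dt=(\tau_{i+r}-\tau_i)/r,\qquad D\triangleq\operatorname{diag}(\delta_1,\dots,\delta_n).$$

Let $M_k$, $1\le k<n$, be the B-spline of order $r-1$ with knots $\tau_{k+1},\dots,\tau_{k+r}$ and unit integral. Values at $0$ and $1$ are one-sided limits.

A matrix is *totally nonnegative* if all its minors are nonnegative. An ordered family of functions is totally nonnegative if its matrices of values at increasing points are. We use the following facts from [1,2,4].

**(B1)** $(\sum_i\alpha_iB_i)'=\sum_k(\alpha_{k+1}-\alpha_k)M_k$.

**(B2)** There is a $\kappa_r$, depending only on $r$, such that $\max_i|\alpha_i|\le\kappa_r\|v\|_\infty$ and $\sum_i\delta_i|\alpha_i|\le\kappa_r\|v\|_1$ for $v=\sum_i\alpha_iB_i$.

**(B3)** The B-splines of a given order and knot sequence form a totally nonnegative family. A minor of their matrix of values at increasing points is positive if its diagonal entries are positive.

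**(B4)** If one knot is inserted, the $k$-th old B-spline is a nonnegative combination of the $k$-th and $(k+1)$-th new ones.

**(B5)** On a nonempty interval $(\tau_{i+l},\tau_{i+l+1})$, $0\le l<r$, we have $(-1)^lB_i^{(r-1)}\ge(r\delta_i)^{1-r}$.

The last fact follows by applying the differentiation formula $r-1$ times. All terms that contribute on the interval have the sign $(-1)^l$, and each differentiation divides by a knot difference not exceeding $r\delta_i$.

We also use the composition formula [13]: for a finite positive measure $\mu$,

$$\det\Big[\int v_jz_l\,d\mu\Big]_{j,l=1}^d=\int_{x_1<\dots<x_d}\det[v_j(x_k)]\det[z_l(x_k)]\,d\mu(x_1)\cdots d\mu(x_d). \tag{3.1}$$

We call a nonnegative matrix a *staircase* if no nonzero entry of a column lies in a later row than a nonzero entry of a subsequent column. Only the identity permutation contributes to a minor of a staircase, so a staircase is totally nonnegative. By the Cauchy-Binet formula, combinations of a totally nonnegative family whose coefficients are the columns of a staircase again form such a family.

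**Definition of the Approximating Problems.** Consider an explicit or implicit RK method with coefficients $a_{jl}$, $b_j$ and abscissae $c_j=\sum_la_{jl}\in[0,1]$. With $t_{k,j}\triangleq t_k+c_j\Delta_k$ and $x_0=\xi$, it computes

$$Y_{k,j}=x_k+\Delta_k\sum_{l=1}^sa_{jl}h(Y_{k,l},u(t_{k,l})),\qquad x_{k+1}=x_k+\Delta_k\sum_{j=1}^sb_jh(Y_{k,j},u(t_{k,j})). \tag{3.2}$$

For an implicit method we take the stage values near $x_k$. With $f_{\mathbf t}(u)\triangleq\zeta(x_N)$, the approximating problem is

$$\mathbf{CP}_{\mathbf t}\qquad\min\Big\{f_{\mathbf t}(u)\ \Big|\ u=\sum_{i=1}^n\alpha_iB_i,\ \alpha_i\in U\Big\}. \tag{3.3}$$

**The Quadrature Inner Product.** The quadrature rule of the method is $Q(g)\triangleq\sum_jb_jg(c_j)$. It has order at least $\rho$ if it integrates polynomials of degree less than $\rho$ exactly over $[0,1]$. This is the case for every RK method of order $\rho$. We define

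$$\langle v,z\rangle_{\mathbf t}\triangleq\sum_{k=0}^{N-1}\Delta_k\sum_{j=1}^sb_jv(t_{k,j})^Tz(t_{k,j}),\qquad G\triangleq\big[\langle B_i,B_l\rangle_{\mathbf t}\big]_{i,l=1}^n. \tag{3.4}$$

Let $P$ be the Legendre polynomial of degree $r-1$ on $[0,1]$, with $P(1)=1$. Let $Q_G$ be the Gauss rule, whose $r-1$ nodes are the zeros of $P$. Let $Q_L$ be the Lobatto rule, whose $r$ nodes are $0$, $1$ and the zeros of $P'$. Both have order $2r-2$. The Lobatto weight at a node $c$ is $1/(r(r-1)P(c)^2)$, so $Q_L(P^2)=1/(r-1)$.

**Assumption 3.1.** The rule $Q$ has order at least $2r-2$, and $\lambda\triangleq(r-1)Q(P^2)\in(0,1]$. □

**Proposition 3.2.** *(a)* If $Q$ has order at least $2r-2$, then $Q=(1-\lambda)Q_G+\lambda Q_L$ on polynomials of degree at most $2r-2$.

*(b)* Assumption 3.1 holds if $Q$ has order at least $2r-2$, the weights are nonnegative, and at least $r$ distinct abscissae have positive weight. It also holds, whatever the signs of the weights, if $Q$ has order at least $2r-1$.

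*Proof.* The two sides in *(a)* agree on polynomials of degree at most $2r-3$ and on $P^2$.

In the first case of *(b)*, $\lambda>0$ because $P$ has only $r-1$ zeros. The polynomial $g(t)=t(1-t)P'(t)^2$ satisfies $Q_L(g)=0$, $Q_G(g)>0$ and $Q(g)\ge0$, so $\lambda\le1$ by *(a)*. In the second case, $\lambda=(r-1)/(2r-1)$. □

Let $\mu_0$ be Lebesgue measure. Let $\mu_G$ and $\mu_L$ be the positive measures obtained by applying $Q_G$ and $Q_L$ on each mesh interval. These three measures give the same integral to any continuous function that is a polynomial of degree at most $2r-3$ on each mesh interval.

Under Assumption 3.1, $G$ is the Gram matrix of the $B_i$ for the measure $(1-\lambda)\mu_G+\lambda\mu_L$. Hence it is positive definite and, by (B3) and (3.1), totally nonnegative. For a rule of order at least $2r-1$ it is the exact $L_2$ Gram matrix.

## 4. MESH-INDEPENDENT STABILITY

In this section all functions are scalar. For $I\subset\{1,\dots,n\}$, let $G_I$ and $D_I$ be the principal submatrices with indices in $I$. The inverse of $G_I$ has a checkerboard sign pattern. To bound it, we will find a bounded combination of the $B_i$, $i\in I$, whose inner products with these B-splines alternate in sign and are not too small.

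**Construction of the Test Spline.**

**Lemma 4.1.** Let $W_1,\dots,W_d$ be a linearly independent, totally nonnegative family of continuous functions on $[0,1]$. Let $V(x_1,\dots,x_d)\triangleq\det[W_l(x_k)]_{k,l}$, and define

$$\psi(t)\triangleq\frac1Z\int_{x_1<\dots<x_d}V(x)\prod_{k=1}^d\operatorname{sgn}(t-x_k)\,dx,\qquad Z\triangleq\int_{x_1<\dots<x_d}V(x)\,dx. \tag{4.1}$$

Then $|\psi|\le1$, $\psi(0)=(-1)^d$, and $\int_0^1\psi W_l\,dt=0$ for all $l$. Furthermore,

$$\psi'=\sum_{l=1}^d\theta_lW_l,\qquad\theta_l=2(-1)^{d-l}Z_l/Z\ne0, \tag{4.2}$$

where $Z_l$ is defined like $Z$ with $W_l$ omitted ($Z_1=1$ if $d=1$).

*Proof.* By linear independence and continuity, $Z$ and the $Z_l$ are positive. Since $V\ge0$ on the domain of integration, $\psi(t)$ is an average of numbers $\pm1$. This gives the first two claims.

Arranging $t,x_1,\dots,x_d$ in increasing order as $y_0<\dots<y_d$, we get

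$$Z\int_0^1\psi W_l\,dt=\int_{y_0<\dots<y_d}\sum_{k=0}^d(-1)^{d-k}W_l(y_k)V(y_0,\dots,\widehat{y_k},\dots,y_d)\,dy,$$

where the hat marks an omitted argument. The sum expands a determinant with two equal columns, so it vanishes.

Next, $Z\psi(t)=\sum_{k=0}^d(-1)^{d-k}V_k(t)$, where $V_k(t)$ is the integral of $V$ over the part of the domain in which exactly $k$ coordinates are less than $t$. We have $V_k'=E_k-E_{k+1}$, where $E_k(t)$ is the integral of $V$ over the section $x_k=t$, and $E_0=E_{d+1}=0$. Hence

$$Z\psi'(t)=2\sum_{k=1}^d(-1)^{d-k}E_k(t)=2\int_{y_1<\dots<y_{d-1}}V(y_1,\dots,y_{d-1},t)\,dy.$$

Expansion along the last row gives (4.2). □

For $x\in(\tau_i,\tau_{i+r})$ not a mesh point, let $M_i^x$ be the B-spline of order $r-1$ with unit integral whose knots are $\tau_{i+1},\dots,\tau_{i+r-1}$ and $x$.

**Lemma 4.2.** Let $r\ge3$ and $I=\{i_0<\dots<i_d\}$, with $i_0=1$ and $i_d=n$. There is a spline $\psi=\sum_{i\in I}\alpha_iB_i$ with $|\psi|\le1$ and $|\psi(0)|=1$ such that the following hold for each $i=i_j$.

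*(i)* $\psi'=g_1+g_2$, where $g_1\in\operatorname{span}\{M_k\mid k<i\}$, $g_2\in\operatorname{span}\{M_k\mid k\ge i\}$, and $\int_0^1\psi g_1\,dt=\int_0^1\psi g_2\,dt=0$.

*(ii)* $(-1)^{d-j}\int\psi M_i^x\,d\mu\ge0$ for $\mu\in\{\mu_0,\mu_G,\mu_L\}$ and every $x\in(\tau_i,\tau_{i+r})$ that is not a mesh point.

*Proof.* For $w\in[0,1]^d$, set

$$W_j\triangleq w_jM_{i_{j-1}}+(1-w_j)M_{i_j-1},\qquad j=1,\dots,d.$$

These are staircase combinations of disjoint groups of the $M_k$, so Lemma 4.1 applies. Let $\psi$ be the resulting function. It is a spline of order $r$ and satisfies *(i)*. We will show that *(ii)* holds for every $w$, and then choose $w$ so that the coefficients outside $I$ vanish.

By (B1), the coefficients of $\psi$ satisfy $\alpha_1=(-1)^d$, $\alpha_{i_j}-\alpha_{i_{j-1}}=\theta_j$, and

$$\alpha_i=(1-w_j)\alpha_{i_{j-1}}+w_j\alpha_{i_j}\qquad\text{for } i_{j-1}<i<i_j. \tag{4.3}$$

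Let $T_j$ be the sum of the $B_i$ with $i_{j-1}<i<i_j$. Then

$$\psi=\sum_{l=0}^d\alpha_{i_l}\hat B_l,\qquad\hat B_l\triangleq w_lT_l+B_{i_l}+(1-w_{l+1})T_{l+1},$$

where the terms with $T_0$ and $T_{d+1}$ are absent. The family $\hat B_0,\dots,\hat B_d$ arises from the $B_i$ by two successive staircases, so it is totally nonnegative. Thus the $d\times(d+1)$ matrix $A\triangleq[\int_0^1W_j\hat B_l\,dt]$ is totally nonnegative. Let $A_l$ be $A$ without column $l$.

We claim that $\det A_0>0$. Expand this determinant by the Cauchy-Binet formula in terms of minors of $[\int_0^1M_kB_i\,dt]$ and of the two coefficient matrices. All terms are nonnegative. Let $k_j=i_{j-1}$ if $w_j>0$, and $k_j=i_j-1$ otherwise, and consider the term that selects the $M_{k_j}$ and the $B_{k_j+1}$. Its two coefficient minors are triangular with positive diagonals. The remaining minor is positive by (3.1) and (B3), because $M_{k_j}$ and $B_{k_j+1}$ are both positive at the points $(\tau_{k_j+1}+\dots+\tau_{k_j+r})/r$, which increase with $j$. This proves the claim.

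The vector $(\alpha_{i_l})$ lies in the kernel of $A$, which is one-dimensional, and its first entry is $(-1)^d$. Therefore

$$\psi(t)=\frac1{\det A_0}\det\begin{bmatrix}A\\ \hat B_0(t)\ \cdots\ \hat B_d(t)\end{bmatrix},\qquad(-1)^{d-l}\alpha_{i_l}=\frac{\det A_l}{\det A_0}\ge0. \tag{4.4}$$

To prove *(ii)*, insert the knot $x$. The $i$-th new B-spline of order $r-1$ is $M_i^x$. By (B4), the family $M_1,\dots,M_{i-1},M_i^x,M_i,\dots,M_{n-1}$ is a staircase combination of the new B-splines. Hence the family

$$W_1,\dots,W_j,\ M_i^x,\ W_{j+1},\dots,W_d$$

is totally nonnegative. The products $W_k\hat B_l$ have degree at most $2r-3$ on each mesh interval, so $A$ is unchanged when $dt$ is replaced by $d\mu$. Now integrate the first formula in (4.4) against $M_i^x\,d\mu$ and move the last row up by $d-j$ places. The resulting determinant is nonnegative by (3.1). This proves *(ii)*.

Finally, the $\alpha_{i_l}$ depend continuously on $w$ by (4.2). They alternate weakly in sign by (4.4), and $|\alpha_{i_{j-1}}|+|\alpha_{i_j}|=|\theta_j|>0$. By Brouwer's theorem, the map of $[0,1]^d$ into itself with components

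$$w\mapsto\frac{|\alpha_{i_{j-1}}|}{|\alpha_{i_{j-1}}|+|\alpha_{i_j}|},\qquad j=1,\dots,d,$$

has a fixed point. At that point the coefficients (4.3) are zero. □

**Lower Bound for the Moments.** For a polynomial $S$ of degree at most $2r-2$, with $q\triangleq S^{(r-1)}$, define

$$\mathcal E(S)\triangleq q(0)^2+2\sum_{l=1}^{r-1}(-1)^lq^{(l)}(0)S^{(r-1-l)}(0), \tag{4.5a}$$

$$\tilde S(y)\triangleq S(y)+Q_L\Big(\frac{(y-\cdot)_+^{r-2}}{(r-2)!}\,q\Big)-\int_0^1\frac{(y-t)_+^{r-2}}{(r-2)!}\,q(t)\,dt. \tag{4.5b}$$

**Lemma 4.3.** For $r\ge3$ there is an $\epsilon_r>0$ such that $\int_0^1|\tilde S|\,dy\ge\epsilon_r$ whenever $S\ge0$ and $|q|\le1$ on $[0,1]$, and $\mathcal E(S)=1$.

*Proof.* Suppose not. Since $|\tilde S-S|\le2$, a sequence along which the integral tends to zero is bounded. A limit point $S$ satisfies the hypotheses and has $\tilde S=0$ on $[0,1]$.

The $(r-2)$-th derivative of $\tilde S$ has no jumps, so $q$ vanishes at the interior Lobatto nodes. Thus $q=P'\ell$, with $\ell$ of degree at most one. Let $\hat b\triangleq1/(r(r-1))$ be the Lobatto weight at $0$ and at $1$. Evaluating (4.5b) near the endpoints, and using near $1$ that $Q_L$ integrates $(y-t)^{r-2}q(t)$ exactly, we find

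$$S(y)=-\hat b\,q(0)\frac{y^{r-2}}{(r-2)!}+O(y^{r-1}),\qquad S(y)=\hat b\,q(1)\frac{(y-1)^{r-2}}{(r-2)!}+O((1-y)^{r-1}).$$

Since $S\ge0$, it follows that $q(0)\le0$ and $(-1)^rq(1)\ge0$. The first expansion also gives $\mathcal E(S)=q(0)(q(0)+2\hat bq'(0))$.

Differentiating Legendre's equation $(y(1-y)P')'+r(r-1)P=0$ at $y=0$ gives $2\hat bP''(0)=(2\hat b-1)P'(0)$. Hence

$$q(0)+2\hat bq'(0)=2\hat bP'(0)\ell(1)=2\hat b(-1)^rq(1).$$

Therefore $\mathcal E(S)=2\hat b(-1)^rq(0)q(1)\le0$, a contradiction. □

**Lemma 4.4.** Suppose that Assumption 3.1 holds, and let $\psi$ be as in Lemma 4.2. Then

$$(-1)^{d-j}\langle\psi,B_{i_j}\rangle_{\mathbf t}\ge\lambda\,\epsilon_r\,r^{1-r}\,\delta_{i_j},\qquad j=0,\dots,d. \tag{4.6}$$

*Proof.* Fix $i=i_j$, and let $\Omega(x)\triangleq\prod_{l=1}^{r-1}(x-\tau_{i+l})$.

*Step 1: an integral formula for the moment.* For $t$ not a mesh point, let $\Lambda(\cdot,t)$ be the error in interpolating $x\mapsto(x-t)_+^{r-2}/(r-2)!$ by a polynomial of degree at most $r-2$ at the zeros of $\Omega$, counted with multiplicity. Multiple zeros occur only at $0$ and $1$. Hence, as a function of $t$, the interpolant is a continuous spline of order $r-1$ on the mesh, and $\Lambda$ extends continuously to $[0,1]^2$. Newton's error formula and the definition of B-splines by divided differences give

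$$\Lambda(x,t)=\Omega(x)M_i^x(t)/(r-1)! \tag{4.7}$$

for $x\in(\tau_i,\tau_{i+r})$ not a mesh point.

If $\phi$ is continuous, then $F\triangleq\int_0^1\Lambda(\cdot,t)\phi(t)\,dt$ satisfies $F^{(r-1)}=\phi$ and vanishes at the zeros of $\Omega$, with their multiplicities. In particular $F^{(l)}(0)=0$ for $l<r-i$. If $g$ is $B_i$, or $M_k$ with $k\ge i$, then $g^{(l)}(0)=0$ for $l<i-1$. Consequently

$$g^{(l)}(0)F^{(r-2-l)}(0)=0,\qquad0\le l\le r-2. \tag{4.8}$$

By symmetry, the same holds at $1$ if $g$ is $B_i$, or $M_k$ with $k<i$.

Integration by parts therefore gives $\int_0^1B_i\phi\,dt=(-1)^{r-1}\int_0^1B_i^{(r-1)}F\,dx$. Since $\phi$ is arbitrary,

$$B_i(t)=(-1)^{r-1}\int_0^1B_i^{(r-1)}(x)\Lambda(x,t)\,dx,\qquad t\in[0,1].$$

For $\mu\in\{\mu_0,\mu_G,\mu_L\}$, let $\sigma_\mu(x)\triangleq\int\Lambda(x,t)\psi(t)\,d\mu(t)$. On $(\tau_i,\tau_{i+r})$ we have $(-1)^{d-j}\Omega\sigma_\mu\ge0$, by (4.7) and Lemma 4.2*(ii)*. By (B5), $(-1)^{r-1}B_i^{(r-1)}$ has the sign of $\Omega$ there. Hence

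$$(-1)^{d-j}\int\psi B_i\,d\mu=\int_{\tau_i}^{\tau_{i+r}}|B_i^{(r-1)}|\,|\sigma_\mu|\,dx. \tag{4.9}$$

*Step 2: an invariant.* Write $\sigma\triangleq\sigma_{\mu_0}$, so that $\sigma^{(r-1)}=\psi$. For a spline $g$ of order $r-1$, let

$$L_g\triangleq\sum_{l=0}^{r-2}(-1)^lg^{(l)}\sigma^{(r-2-l)}.$$

Inside each mesh interval, $L_g'=g\psi$. At an interior mesh point, only the term containing $g^{(r-2)}\sigma$ can jump.

Let $g_1,g_2$ be as in Lemma 4.2*(i)*, and let $x\in(\tau_i,\tau_{i+r})$ not be a mesh point. Each interior mesh point to the left of $x$ is either a zero of $\Omega$, and hence of $\sigma$, or is less than $\tau_{i+1}$, in which case $g_2$ vanishes near it. Also $L_{g_2}(0)=0$ by (4.8). Thus $L_{g_2}(x)=\int_0^xg_2\psi\,dt$. By the symmetric argument and the orthogonality of $g_1$ to $\psi$,

$$L_{g_1}(x)=-\int_x^1g_1\psi\,dt=\int_0^xg_1\psi\,dt.$$

Adding these gives $L_{\psi'}(x)=(\psi(x)^2-1)/2$, that is,

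$$\psi(x)^2+2\sum_{l=1}^{r-1}(-1)^l\psi^{(l)}(x)\sigma^{(r-1-l)}(x)=1. \tag{4.10}$$

*Step 3: the longest interval.* Let $J=[t_k,t_{k+1}]$ be a longest mesh interval in $[\tau_i,\tau_{i+r}]$, so that $\Delta_k\ge\delta_i$. Since $\sigma$ has one sign on $J$, we can choose the sign in

$$S(y)\triangleq\pm\Delta_k^{1-r}\sigma(t_k+\Delta_ky)$$

so that $S\ge0$ on $[0,1]$. Then $|S^{(r-1)}|\le1$, and $\mathcal E(S)=1$ by (4.10).

For $x\in J$, the product $\Lambda(x,\cdot)\psi$ is a polynomial of degree at most $2r-3$ on every mesh interval, except for the contribution of the truncated power on $J$. Only that contribution distinguishes $\sigma_{\mu_L}(x)$ from $\sigma(x)$. Hence

$$\pm\Delta_k^{1-r}\sigma_{\mu_L}(t_k+\Delta_ky)=\tilde S(y).$$

By (B5) and Lemma 4.3, the right side of (4.9) for $\mu=\mu_L$ is at least $(r\delta_i)^{1-r}\Delta_k^r\epsilon_r\ge\epsilon_rr^{1-r}\delta_i$. For $\mu=\mu_G$ it is nonnegative. Now (4.6) follows from Proposition 3.2*(a)*. □

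**The Stability Theorem.**

**Theorem 4.5.** For each $r\ge2$ there is a constant $K_r$, depending only on $r$, with the following property. If Assumption 3.1 holds, then for every mesh and every nonempty $I\subset\{1,\dots,n\}$,

$$\|G_I^{-1}D_I\|_\infty\le K_r/\lambda. \tag{4.11}$$

*Proof.* For $r=2$, the matrix $G$ is nonnegative and $G_{ii}-\sum_{l\ne i}G_{il}=\lambda\delta_i$. Hence (4.11) holds with $K_2=1$, by diagonal dominance.

Let $r\ge3$. Write $I=\{i_0<\dots<i_d\}$ and $G_I^{-1}=[X_{lj}]_{l,j=0}^d$. Since $G_I$ is totally nonnegative and positive definite, Cramer's rule gives $(-1)^{l+j}X_{lj}\ge0$.

Suppose first that $I$ contains $1$ and $n$. The coefficients of the spline of Lemma 4.2 satisfy $\alpha_{i_l}=\sum_jX_{lj}\langle\psi,B_{i_j}\rangle_{\mathbf t}$. By Lemma 4.4 all terms in this sum have the same sign. Using (B2), we get

$$\lambda\epsilon_rr^{1-r}\sum_j|X_{lj}|\delta_{i_j}\le|\alpha_{i_l}|\le\kappa_r.$$

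This is (4.11), with $K_r=\kappa_rr^{r-1}/\epsilon_r$.

If the last index is deleted from an index set, the entries of the new inverse are $X'_{lj}=X_{lj}-X_{ld}X_{dj}/X_{dd}$. Both inverses have the checkerboard pattern, so

$$|X'_{lj}|=|X_{lj}|-|X_{ld}X_{dj}|/X_{dd}\le|X_{lj}|.$$

The same is true if the first index is deleted. Hence the bound for $I\cup\{1,n\}$ implies the bound for $I$. □

**Corollary 4.6.** Suppose that Assumption 3.1 holds. Let $\mathcal A\subset\mathbb R^n$ be a product of nonempty closed intervals. For $e\in\mathbb R^n$, let $\alpha(e)$ minimize $\frac12\alpha^TG\alpha-\alpha^TDe$ over $\mathcal A$.

*(a)* For all $e,e'\in\mathbb R^n$, $\|\alpha(e)-\alpha(e')\|_\infty\le(K_r/\lambda)\|e-e'\|_\infty$.

*(b)* If $\beta,e\in\mathbb R^n$ satisfy $\beta_i(D^{-1}G\beta-e)_i\le0$ for all $i$, then $\|\beta\|_\infty\le(K_r/\lambda)\|e\|_\infty$.

*Proof.* By the optimality conditions, $\mathbb R^n$ is covered by finitely many closed polyhedra, on each of which the coefficients outside some set $I$ stay at fixed bounds and $(G\alpha-De)_I=0$. On such a polyhedron, $\alpha_I(e)$ is affine in $e_I$, with linear part $G_I^{-1}D_I$. Applying (4.11) on successive pieces of the segment from $e$ to $e'$ proves *(a)*.

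For *(b)*, let the $i$-th interval have endpoints $0$ and $\beta_i$. Then $\alpha(e)=\beta$ and $\alpha(0)=0$. □

**Remark 4.7.** If the weights are nonnegative and $e_i=\langle g,B_i\rangle_{\mathbf t}/\delta_i$, then $|e_i|\le\sup|g|$. Thus the constrained least squares spline depends on the function $g$ with Lipschitz constant at most $K_r/\lambda$ in the maximum norm. The same holds for exact integration, with $\lambda=(r-1)/(2r-1)$. Shadrin's theorem is the case of exact integration with $\mathcal A=\mathbb R^n$.

The factor $1/\lambda$ is necessary. For $N=1$, the coefficient vector $\alpha$ of $P$ has $\|\alpha\|_\infty\ge1$, while $|(G\alpha)_i|=\lambda|Q_L(PB_i)|\le\lambda\delta_i$.

## 5. UNIFORM CONVERGENCE OF THE APPROXIMATING PROBLEMS

From here on, $C$ and the constants in $O(\cdot)$ may depend on the problem, the RK method and $r$, but not on the mesh. We use the maximum norm on $\mathbb R^m$. For an $\mathbb R^m$-valued spline $v$, let $|v|_k$ be its maximum norm on $[t_k,t_{k+1}]$, and let $\bar v$ be the step function of its means over the mesh intervals. Let $\bar R$ equal $R(t_k)$ on the $k$-th interval. Products with $\bar R$ and $\bar v$ in (3.4) are taken interval by interval. Equivalence of norms on polynomials gives

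$$\sum_k\Delta_k|v|_k\le C\|v\|_1,\qquad\sum_k\Delta_k|v|_k^2\le C\|v\|_2^2\le C'\langle v,v\rangle_{\mathbf t}. \tag{5.1}$$

The next lemma is proved in the Appendix.

**Lemma 5.1.** Suppose that Assumptions 2.1 and 3.1 hold. If $u$ is a spline and $\eta\triangleq\|u-u^*\|_\infty+\Delta$ is sufficiently small, then for all splines $v,z$,

$$Df_{\mathbf t}(u)v=\int_0^1H_u(t)v(t)\,dt+O(\eta\|v\|_1), \tag{5.2a}$$

$$D^2f_{\mathbf t}(u)(v,z)=\langle\bar Rv,z\rangle_{\mathbf t}+\mathcal C(\bar v,\bar z)+O\Big(\eta\|v\|_1\|z\|_1+\eta\sum_k\Delta_k|v|_k|z|_k\Big). \tag{5.2b}$$

□

**Theorem 5.2. (Uniform Convergence)** Suppose that Assumptions 2.1 and 3.1 hold. There are positive constants $\Delta^*$, $\varepsilon^*$ and $C$ such that, for every mesh with $\Delta\le\Delta^*$, the problem $\mathbf{CP}_{\mathbf t}$ has a strict local minimizer $u_{\mathbf t}$ satisfying

$$\|u_{\mathbf t}-u^*\|_\infty\le C\Delta. \tag{5.3}$$

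It has no other stationary point $u$ with $\|u-u^*\|_\infty\le\varepsilon^*$.

*Proof.* We first draw two conclusions from (5.2b). The rule $Q$ computes the means of a spline exactly, so

$$\langle\bar Rv,v\rangle_{\mathbf t}=\int_0^1\bar v^T\bar R\bar v\,dt+\langle\bar R(v-\bar v),v-\bar v\rangle_{\mathbf t}.$$

Apply Assumption 2.1*(c)* to $\bar v$, and use $\bar R\ge\gamma I$ and (5.1). For small $\eta$ this gives

$$D^2f_{\mathbf t}(u)(v,v)\ge\gamma\langle v,v\rangle_{\mathbf t}-C\eta\|v\|_2^2\ge\gamma'\|v\|_2^2, \tag{5.4}$$

with $\gamma'>0$ independent of the mesh.

Next let $v=\sum_i\beta_iB_i$, and let $\beta^\nu\in\mathbb R^n$ collect the $\nu$-th components of the $\beta_i$. Let $z$ be $B_i$ times the $\nu$-th unit vector. We have $|\mathcal C(\bar v,\bar z)|\le C\|v\|_1\delta_i$, and $R$ is diagonal and Lipschitz continuous. Hence

$$\delta_i^{-1}D^2f_{\mathbf t}(u)(v,z)=R_{\nu\nu}(\tau_i)(D^{-1}G\beta^\nu)_i+O(\eta\|\beta\|_\infty+\|v\|_2). \tag{5.5}$$

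Let $F(\alpha)\triangleq f_{\mathbf t}(\sum_i\alpha_iB_i)$ and $g_i^\nu(\alpha)\triangleq\delta_i^{-1}\partial F(\alpha)/\partial\alpha_i^\nu$. Set $\alpha_i^0\triangleq u^*(\tau_i)\in U$. The spline with these coefficients is within $C\Delta$ of $u^*$, so (5.2a) gives

$$g_i^\nu(\alpha^0)=H_{u^\nu}(\tau_i)+O(\Delta). \tag{5.6}$$

Consider the box

$$\mathcal A_\varepsilon\triangleq\{\alpha\mid\alpha_i\in U\text{ for all }i,\ \|\alpha-\alpha^0\|_\infty\le\varepsilon\}.$$

On it, $\eta\le\varepsilon+C\Delta$. For small $\varepsilon$ and $\Delta$, the function $F$ is strictly convex there by (5.4). Let $\alpha$ be its minimizer, and put $\beta\triangleq\alpha-\alpha^0$ and $v\triangleq\sum_i\beta_iB_i$.

Since the constraints are componentwise, minimality gives $\beta_i^\nu g_i^\nu(\alpha)\le0$, and Assumption 2.1*(b)* gives $\beta_i^\nu H_{u^\nu}(\tau_i)\ge0$. Thus

$$\beta_i^\nu\big(g_i^\nu(\alpha)-H_{u^\nu}(\tau_i)\big)\le0\qquad\text{for all }i,\nu. \tag{5.7}$$

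By (5.4), (5.6), (5.7) and (B2),

$$\gamma'\|v\|_2^2\le\sum_{i,\nu}\delta_i\beta_i^\nu\big(g_i^\nu(\alpha)-g_i^\nu(\alpha^0)\big)\le C\Delta\sum_i\delta_i|\beta_i|\le C\Delta\|v\|_2.$$

Hence $\|v\|_2\le C\Delta$. Integrating (5.5) along the segment from $\alpha^0$ to $\alpha$, and using (5.6), we obtain

$$g_i^\nu(\alpha)-H_{u^\nu}(\tau_i)=R_{\nu\nu}(\tau_i)(D^{-1}G\beta^\nu-e^\nu)_i,\qquad\|e^\nu\|_\infty\le C\big(\Delta+(\varepsilon+\Delta)\|\beta\|_\infty\big).$$

By (5.7), Corollary 4.6*(b)* applies to each $\beta^\nu$. Therefore

$$\|\beta\|_\infty\le C\big(\Delta+(\varepsilon+\Delta)\|\beta\|_\infty\big).$$

Fix $\varepsilon$, and then $\Delta^*$, so small that $C(\varepsilon+\Delta^*)\le1/2$ and $2C\Delta^*<\varepsilon$. Then $\|\beta\|_\infty\le2C\Delta<\varepsilon$. The additional bounds defining $\mathcal A_\varepsilon$ are therefore inactive, so $\alpha$ is a strict local minimizer of $\mathbf{CP}_{\mathbf t}$, and (5.3) holds.

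Finally, by (B2), a feasible spline within $\varepsilon^*$ of $u^*$ has its coefficients in $\mathcal A_\varepsilon$, provided that $\varepsilon^*$ and $\Delta^*$ are small enough. If it is stationary, it minimizes the strictly convex function $F$ on that box, and so equals $u_{\mathbf t}$. □

**Remark 5.3.** The control $u^*$ typically has a corner where a bound becomes active. If the corner lies at the middle of a mesh interval of length $\Delta$, no polynomial approximates $u^*$ there to better than first order. Thus the exponent in (5.3) cannot be increased.

## 6. METHODS OF LOWER ORDER

We now show that Theorems 4.5 and 5.2 can fail when the order of $Q$ is $2r-3$. Consider the problem

$$\dot x_1=1,\quad\dot x_2=(u-x_1^r)^2,\quad x(0)=0,\qquad\zeta(x)=x_2,\qquad U=[-1,2]. \tag{6.1}$$

Its solution $u^*(t)=t^r$ satisfies Assumption 2.1. For any RK method whose weights sum to one, $f_{\mathbf t}(u)=\langle u-u^*,u-u^*\rangle_{\mathbf t}$.

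Suppose that $Q$ has positive weights and $r$ distinct abscissae, so that $\mathbf{CP}_{\mathbf t}$ has a unique solution. For $1\le\ell\le r-1$, let $\pi_\ell$ be the polynomial in $1+\operatorname{span}\{y^\ell,\dots,y^{r-1}\}$ that satisfies

$$Q(\pi_\ell\,y^l)=0,\qquad\ell\le l\le r-1. \tag{6.2}$$

The proof below uses coalescing knots, as do the lower bounds for the exact projector in [9,18].

**Proposition 6.1.** Suppose that the weights are positive and sum to one, that there are exactly $r$ distinct abscissae, none equal to $1$, and that $|\pi_\ell(1)|>1$ for some $\ell$. Then $\|G^{-1}D\|_\infty$ is unbounded over the meshes. Furthermore, there is a sequence of meshes with $\Delta\to0$ along which the solutions of $\mathbf{CP}_{\mathbf t}$ for (6.1) do not converge uniformly to $u^*$.

*Proof.* Let $v_{\mathbf t}$ minimize $f_{\mathbf t}$ over all splines on $\mathbf t$, without constraints, and let $e(\mathbf t)\triangleq v_{\mathbf t}(1)-1$. For small $\varepsilon>0$, form $\mathbf t_\varepsilon$ by adding the $r-\ell$ points $1-\varepsilon+j\varepsilon^2$, $0\le j<r-\ell$. We claim that

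$$\lim_{\varepsilon\to0}e(\mathbf t_\varepsilon)=\pi_\ell(1)\,e(\mathbf t). \tag{6.3}$$

In the variable $y=(t-1+\varepsilon)/\varepsilon$, the new spline space is the direct sum of the old one and the span of the functions $(y-j\varepsilon)_+^{r-1}$. Taking divided differences with respect to the knots gives a basis $z_l^\varepsilon$, $\ell\le l\le r-1$, of this span. It vanishes for $y\le0$, and $z_l^\varepsilon\to y^l$ uniformly on $[0,1]$.

Write $v_{\mathbf t_\varepsilon}=v+z$ according to this direct sum. Test the normal equations with the old B-splines and with the functions $z_l^\varepsilon/\varepsilon$. As $\varepsilon\to0$, the coefficients of this finite linear system converge to those of the system

$$\langle v-u^*,B_i\rangle_{\mathbf t}=0\quad(1\le i\le n),\qquad Q\big((v(1)-1+z)\,y^l\big)=0\quad(\ell\le l\le r-1),$$

in which $z\in\operatorname{span}\{y^\ell,\dots,y^{r-1}\}$. The limit system is block triangular and nonsingular. Its solution is $v=v_{\mathbf t}$ and $z=e(\mathbf t)(\pi_\ell-1)$. This proves (6.3).

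For $N=1$, the polynomial $v_{\mathbf t}$ interpolates $t^r$ at the $r$ abscissae. Since none of them is $1$, we have $e(\mathbf t)\ne0$. By (6.3), for every $N$ of the form $1+j(r-\ell)$ there is a mesh with $N$ intervals and $e(\mathbf t)\ne0$. For fixed $N$, $e$ is a rational function of the interior mesh points, so it is then nonzero on a dense set of meshes. Hence there are meshes with arbitrarily small $\Delta$ and $e(\mathbf t)\ne0$.

Repeated application of (6.3) to such a mesh makes $|e|$ arbitrarily large without increasing $\Delta$. Since $|v_{\mathbf t}(1)|\le\|G^{-1}D\|_\infty$, the first assertion follows.

Now choose meshes with $\Delta\to0$ and $|e(\mathbf t)|\ge1$. Suppose that the constrained solutions converged uniformly to $u^*$. By (B2), their coefficients would differ from $\tau_i^r\in[0,1]$ by amounts tending uniformly to zero. No bound would then be active on the later meshes, so the constrained solutions would equal $v_{\mathbf t}$. This contradicts $|e(\mathbf t)|\ge1$. □

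**Theorem 6.2.** For every $r\ge3$ there is an RK method of order $2r-3$ that satisfies the hypotheses of Proposition 6.1.

*Proof.* Let $\hat P$ be the Legendre polynomial of degree $r-2$ on $[0,1]$, with $\hat P(1)=1$, and let $\Omega_0\triangleq P+a\hat P$. For small $a>0$, this polynomial has $r-1$ simple zeros in $(0,1)$. The interpolatory rule $Q_0$ at these zeros has positive weights, because it is close to $Q_G$. Its order is exactly $2r-3$, because $\Omega_0$ is orthogonal to the polynomials of degree at most $r-3$, but not to $\hat P$.

The map from $r-1$ distinct nodes and nonzero weights to the moments of degrees $0,\dots,2r-3$ has a nonsingular Jacobian: up to column scaling, it is a confluent Vandermonde matrix. We can therefore add a further node in $(0,1)$, with a small weight $\varepsilon>0$, and perturb the other nodes and weights so that these moments are unchanged. The resulting rule $Q$ has $r$ interior nodes, positive weights and order $2r-3$.

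For $\ell=1$, the equations (6.2) involve moments of degree at most $2r-2$, which tend to those of $Q_0$ as $\varepsilon\to0$. For $Q_0$ they have the unique solution $\Omega_0/\Omega_0(0)$, since $Q_0$ has $r-1$ nonzero nodes. Hence

$$|\pi_1(1)|\to\Big|\frac{\Omega_0(1)}{\Omega_0(0)}\Big|=\frac{1+a}{1-a}>1.$$

Fix $\varepsilon$ so small that $|\pi_1(1)|>1$. Since $2r-3\ge r$, the rule $Q$ is interpolatory. The collocation method at its nodes thus has the quadrature rule $Q$, and has order $2r-3$ [12, Section II.7]. □

**Example (Quadratic Splines).** Let $r=3$, and consider the explicit third order methods of Kutta and of Ralston [16]:

$$\mathbf A_1=\begin{array}{c|ccc}0&&&\\1/2&1/2&&\\1&-1&2&\\\hline&1/6&2/3&1/6\end{array}\qquad\qquad\mathbf A_2=\begin{array}{c|ccc}0&&&\\1/2&1/2&&\\3/4&0&3/4&\\\hline&2/9&1/3&4/9\end{array}$$

Both satisfy the conditions on the method in [17, Theorem A2.6]. The quadrature rule of $\mathbf A_1$ is Simpson's rule $Q_L$, as is that of the classical fourth order method. For these two methods $\lambda=1$, and Theorem 5.2 applies. For $\mathbf A_2$,

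$$Q(y^2)=\frac13,\qquad Q(y^4)=\frac{31}{192},\qquad\pi_2(y)=1-\frac{64}{31}y^2,\qquad\pi_2(1)=-\frac{33}{31}.$$

By Proposition 6.1, uniform convergence fails for $\mathbf A_2$, even on the strictly convex problem (6.1).

## 7. CONCLUSION

We have shown that a positive quadrature rule of order at least $2r-2$, with at least $r$ abscissae, gives spline least squares problems that are stable in the maximum norm on every mesh and for every set of active coefficient bounds. Under Assumption 2.1, the corresponding RK approximations converge uniformly at the first order rate with no restriction on the mesh ratios. At order $2r-3$ both statements can fail, and two methods with the same order and number of stages can behave differently.

Several questions remain. We have not classified the individual rules of order below $2r-2$, and our proof gives no useful value for $K_r$. The sign arguments of Section 4 are scalar. We do not know whether Theorem 5.2 remains true for a general convex set $U$, or for a control Hessian that is not diagonal.

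## APPENDIX

**Proof of Lemma 5.1.** For small steps and bounded arguments, (3.2) has the form

$$x_{k+1}=x_k+\Delta_k\Phi(x_k,\omega_k,\Delta_k),\qquad\omega_k\triangleq(u(t_{k,1}),\dots,u(t_{k,s})),$$

where $\Phi$ is three times continuously differentiable and $\Phi(x,\omega,0)=\sum_jb_jh(x,\omega^j)$. Define $p_N=\nabla\zeta(x_N)$ and $p_k=p_{k+1}+\Delta_k\Phi_x^Tp_{k+1}$, and let $H^k(x,\omega)\triangleq p_{k+1}^T\Phi(x,\omega,\Delta_k)$. Derivatives of $\Phi$ and $H^k$ are evaluated at $(x_k,\omega_k)$.

On the $k$-th interval, $\omega_k^j=u^*(t)+O(\eta)$. The discrete Gronwall inequality gives $x_k=x^*(t_k)+O(\eta)$, and then $p_k=p^*(t_k)+O(\eta)$. Consequently, for every $t\in[t_k,t_{k+1}]$, the following hold up to errors $O(\eta)$:

$$\begin{gathered}\Phi_x=h_x(t),\qquad\Phi_{\omega^j}=b_jh_u(t),\qquad H^k_{\omega^j}=b_jH_u(t),\qquad H^k_{xx}=H_{xx}(t),\\ H^k_{x\omega^j}=b_jH_{xu}(t),\qquad H^k_{\omega^j\omega^j}=b_jR(t),\qquad H^k_{\omega^j\omega^l}=0\quad(j\ne l).\end{gathered} \tag{A.1}$$

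Let $v_k$ be the vector of samples of $v$ on the $k$-th interval. Define $y_0^v=0$ and $y_{k+1}^v=y_k^v+\Delta_k(\Phi_xy_k^v+\Phi_\omega v_k)$. The chain rule and summation by parts give

$$Df_{\mathbf t}(u)v=\sum_k\Delta_kH_\omega^kv_k, \tag{A.2a}$$

$$D^2f_{\mathbf t}(u)(v,z)=\sum_k\Delta_kD^2H^k\big((y_k^v,v_k),(y_k^z,z_k)\big)+(y_N^v)^T\zeta_{xx}(x_N)y_N^z. \tag{A.2b}$$

Since $\sum_jb_jv(t_{k,j})$ is the mean of $v$ on the $k$-th interval, (5.2a) follows from (A.1), (A.2a) and (5.1).

For the same reason, $y_k^v$ and $y^{\bar v}(t_k)$ both satisfy

$$y_{k+1}=y_k+\Delta_k\big(h_x(t_k)y_k+h_u(t_k)\bar v(t_k+)\big)+O\big(\eta\Delta_k(\|v\|_1+|v|_k)\big).$$

Here we have used that both are $O(\|v\|_1)$, by Gronwall's inequality and (5.1). A further application of that inequality yields

$$|y_k^v-y^{\bar v}(t_k)|\le C\eta\|v\|_1.$$

For $t\in[t_k,t_{k+1}]$ we also have $|y^{\bar v}(t)-y^{\bar v}(t_k)|\le C\Delta_k(\|v\|_1+|v|_k)$. The same estimates hold for $z$.

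Substitute these estimates and (A.1) into (A.2b). The terms with two control derivatives give $\langle\bar Rv,z\rangle_{\mathbf t}$, and the remaining terms give $\mathcal C(\bar v,\bar z)$, in both cases with the error stated in (5.2b). □
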